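# Robust cross-validation in partly linear regression models: which scale estimators find the optimal bandwidth?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A common way to make cross-validation resistant to outliers is to minimize a robust scale of the leave-one-out residuals. We determine which bandwidth this selects, for a family of scales that contains the median absolute deviation, $M$-scales, $\tau$-scales and trimmed variances. The setting is a partly linear model with equispaced design and symmetric errors, fitted by local $M$-smoothers of order $\nu\ge2$ and evaluated away from the boundary. Under regularity conditions, the selector attains the optimal rate if and only if the influence function of the scale is continuous. If that function jumps, as it does for the median, the average squared error has exact order $n^{-2/3}$ for every $\nu$. The bandwidth is then either of order $n^{-1/3}$ or of order $n^{-1/(3\nu)}$, each with positive limiting probability, and we obtain its limit law. Finally, we find the critical exponent for the amount of smoothing that makes the median criterion optimal.

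*AMS Subject Classification:* Primary 62G35, Secondary 62G08, 62G20.

*Key words and phrases:* Bandwidth Selectors; Cube Root Asymptotics; Influence Function; Partly Linear Models; Robust Cross-validation.

## 1 Introduction

In a partly linear model, responses and covariates are related through

$$y_i=\mathbf x_i^{\rm T}\boldsymbol\beta+g(t_i)+\epsilon_i,\qquad x_{ij}=\phi_j(t_i)+\eta_{ij},\quad 1\le j\le p. \tag{1}$$

The case $p=0$ is ordinary nonparametric regression. Estimating $g$ requires a bandwidth $h$. For linear kernel smoothers and errors with enough moments, least squares cross-validation is asymptotically optimal: its error divided by that of the best bandwidth tends to one (Härdle and Marron, 1985).

Two kinds of criteria have been proposed for data with outliers. The first averages a slowly growing loss of the leave-one-out residuals $r_i(h)$, as in Wang and Scott (1994) and Leung (2005). The second uses a summary with a high breakdown point. Zheng and Yang (1998) minimized the median of the $|r_i|$ and proved consistency of the resulting estimator. Bianco and Boente (2007) and Boente and Rodriguez (2008) minimized

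$$\Upsilon(h)=\mu_n^2(h)+\sigma_n^2(h), \tag{2}$$

where $\mu_n$ and $\sigma_n$ are robust estimators of the location and scale of the residuals. Criteria of this kind were also used by Boente, Martínez and Salibián-Barrera (2017), and compared numerically by Morell, Otto and Fried (2013). To our knowledge, it has not been established whether they select a bandwidth of the right order.

In this paper, we answer this question for a family of two-stage scales, under the conditions of Section 3. The answer depends on whether the influence function of the scale is continuous. Let $\delta$ be the size of the estimation error at a given bandwidth. The criterion grows like $\delta^2$, while a jump in its influence function adds noise of size $(\delta/n)^{1/2}$. The deepest minima occur where these two quantities are comparable, that is, at $\delta\asymp n^{-1/3}$. This error is produced by two widely separated ranges of bandwidths, and the selector falls at random into one of them. The probability that it stays within a fixed factor of the optimal bandwidth tends to zero.

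The same balance governs least median of squares regression (Kim and Pollard, 1990), and Hall and Kang (2005) found that a discontinuous loss impairs cross-validation in classification. The difficulty here is that each residual depends on many other observations, so the criterion is a discontinuous function of dependent variables. We remove this dependence by resampling only the errors that lie near the jumps.

The selectors are defined in Section 2 and their asymptotic behavior is stated in Section 3. Section 4 shows how the median criterion can be repaired, and Section 5 contains some final comments. Proofs are deferred to the Appendix.

## 2 Robust cross-validation selectors

### 2.1 Preliminaries: The smoother

We observe (1) at all points $t_i=i/n$ in a fixed neighborhood of $[0,1]$. Criteria and losses use only $1\le i\le n$, which removes boundary effects. Put $x_{i0}=y_i$, $\phi_0=\boldsymbol\beta^{\rm T}\boldsymbol\phi+g$ and $\eta_{i0}=\epsilon_i+\boldsymbol\beta^{\rm T}\boldsymbol\eta_i$.

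We use the three-step construction of Bianco and Boente (2004), with fixed scales absorbed into the score functions $\Psi_j$. For $0\le j\le p$, let $\widehat\phi_j(t_i,h)$ be the root $\theta$ of

$$\sum_l K\Big(\frac{t_l-t_i}{h}\Big)\Psi_j(x_{lj}-\theta)=0$$

that is nearest to a pilot estimate $\widetilde\phi_j(t_i)$, such as a running median. Omitting the term $l=i$ gives $\widehat\phi_j^{(-i)}$. Given an estimator $\widetilde{\boldsymbol\beta}(h)$, define $\widehat g=\widehat\phi_0-\widetilde{\boldsymbol\beta}^{\rm T}\widehat{\boldsymbol\phi}$ and

$$r_i(h)=y_i-\widehat\phi_0^{(-i)}(t_i,h)-\big(\mathbf x_i-\widehat{\boldsymbol\phi}^{(-i)}(t_i,h)\big)^{\rm T}\widetilde{\boldsymbol\beta}(h),\qquad {\rm ASE}(h)=\frac1n\sum_{i=1}^n\{\widehat g(t_i,h)-g(t_i)\}^2 .$$

### 2.2 A family of scale criteria

The location $\mu_n$ is either identically zero or the median of the $r_i$. For a fixed $\alpha\in(0,1)$, the scale is computed in two stages:

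$$s_n=\inf\Big\{s>0:\frac1n\sum_{i=1}^n\chi_0\Big(\frac{r_i-\mu_n}{s}\Big)\le\alpha\Big\},\qquad \sigma_n^2=\Phi\Big(s_n,\frac1n\sum_{i=1}^n\boldsymbol\chi\Big(\frac{r_i-\mu_n}{s_n}\Big)\Big). \tag{3}$$

The components of $\boldsymbol\chi=(\chi_1,\dots,\chi_k)^{\rm T}$ are even, Lipschitz and constant outside a compact set. There are two possibilities for $\chi_0$.

- **Quantile start:** $\chi_0(e)=I(|e|>1)$, so that $s_n$ is a quantile of the $|r_i-\mu_n|$.
- **Smooth start:** $\chi_0$ has the same properties as the other $\chi_l$ and is nondecreasing in $|e|$, so that $s_n$ is an $M$-scale.

The selector $\widehat h$ minimizes (2) over a grid $\mathcal H_n$.

Let $q_l(s)=E\chi_l(\epsilon/s)$, $\mathbf q=(q_1,\dots,q_k)^{\rm T}$ and $\Theta(s)=\Phi(s,\mathbf q(s))$, and let $s_0$ solve $q_0(s_0)=\alpha$. The influence function of $\sigma_n^2$ is

$$\rho(e)=\nabla\Phi^{\rm T}\{\boldsymbol\chi(e/s_0)-\mathbf q(s_0)\}+J_0\{\chi_0(e/s_0)-\alpha\},\qquad J_0=-\frac{\Theta'(s_0)}{q_0'(s_0)},$$

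where $\nabla\Phi$ is the gradient in the second argument at $(s_0,\mathbf q(s_0))$. Its jump at $s_0$ is $J=J_0$ for a quantile start and $J=0$ for a smooth start. Thus $\rho$ is continuous if and only if $J=0$.

## 3 Asymptotic behavior of the selectors

We need the following assumptions.

**A.1.** The sequences $\{\epsilon_i\}$ and $\{\boldsymbol\eta_i\}$ are i.i.d., symmetric and independent of each other, and $\boldsymbol\eta_1$ has moments of all orders. The density $f$ of $\epsilon_1$ has three bounded derivatives and $f(0)>0$.

**A.2.** $K$ is a Lipschitz kernel of order $\nu\ge2$ supported on $[-1,1]$. The functions $\phi_0,\dots,\phi_p$ have $\nu+1$ continuous derivatives.

**A.3.** Each $\Psi_j$ is odd, bounded and absolutely continuous, with a derivative of bounded variation. The function $\lambda_j(\theta)=E\Psi_j(\eta_{1j}+\theta)$ has $\nu+1$ continuous derivatives near zero, and $\lambda_j'(0)>0$.

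**A.4.** For some $0<\kappa<1/(3\nu)$, the grid $\mathcal H_n$ runs from $n^{-1+\kappa}$ to $n^{-\kappa}$. Its size is bounded by a power of $n$, and the largest ratio of consecutive elements tends to one.

**A.5.** The pilots satisfy $\max_{i,j}|\widetilde\phi_j(t_i)-\phi_j(t_i)|\xrightarrow{p}0$. With $\delta(h)=h^\nu+(nh)^{-1/2}$, there is $c>0$ such that $\max_{h\in\mathcal H_n}\|\widetilde{\boldsymbol\beta}(h)-\boldsymbol\beta\|/\delta(h)=O_p(n^{-c})$.

No moment of $\epsilon$ is required. The second part of **A.5** holds, for instance, for any $\sqrt n$-consistent estimator that does not depend on $h$.

The bias and variance of $\widehat g$ are described by

$$b_j(t)=\frac{\int u^\nu K(u)du}{\nu!\,\lambda_j'(0)}\,\frac{d^\nu}{du^\nu}\lambda_j\big(\phi_j(u)-\phi_j(t)\big)\Big|_{u=t},\qquad b=b_0-\sum_{j=1}^p\beta_jb_j,$$

$$\zeta_i=\frac{\Psi_0(\eta_{i0})}{\lambda_0'(0)}-\sum_{j=1}^p\beta_j\frac{\Psi_j(\eta_{ij})}{\lambda_j'(0)},\qquad \sigma_\zeta^2=E\zeta_1^2,\qquad v=\sigma_\zeta^2\int K^2 .$$

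For $\nu=2$, we have $b=g''\int u^2K(u)du/2$. Integrals involving $b$ are over $[0,1]$. Set $\bar b=\int b$ if $\mu_n$ is the median and $\bar b=0$ if $\mu_n\equiv0$. Define

$$A=\frac12\frac{d^2}{d\theta^2}E\rho(\epsilon-\theta)\Big|_{\theta=0}=-\int_0^\infty f'\,d\rho,\qquad B=A\int(b-\bar b)^2+\bar b^2 .$$

**A.6.** $q_0'(s_0)<0$, and $\Phi$ is twice continuously differentiable near $(s_0,\mathbf q(s_0))$. Moreover, $A>0$, $v>0$ and $b\not\equiv\bar b$.

The condition $A>0$ says that extra noise increases the scale. It holds when $f'<0$ on $(0,\infty)$ and $\rho$ is nonconstant and nondecreasing there.

As shown in (P.3), ${\rm ASE}(h)$ is uniformly equivalent to $v/(nh)+h^{2\nu}\int b^2$. The optimal bandwidth is therefore $h_{opt}=\{v/(2\nu n\int b^2)\}^{1/(2\nu+1)}$, and the smallest error is of order $n^{-2\nu/(2\nu+1)}$.

### 3.1 Scales with a continuous influence function

**Theorem 3.1.** *Assume **A.1** to **A.6** and $J=0$. Let $\vartheta=(A\int b^2/B)^{1/(2\nu+1)}$. Then*

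$$\frac{\widehat h}{h_{opt}}\xrightarrow{p}\vartheta,\qquad \frac{{\rm ASE}(\widehat h)}{\min_{\mathcal H_n}{\rm ASE}}\xrightarrow{p}\frac{\vartheta^{2\nu}+2\nu/\vartheta}{2\nu+1}.$$

*The last limit equals one if and only if $(A-1)\bar b=0$. In particular, it equals one when $\mu_n\equiv0$.*

**Remark 3.1.** The two terms of (2) need not be correctly weighted, because the scale responds to estimation error with the factor $A$. For normal errors and a scale equivariant, Fisher-consistent $\sigma_n$, one has $A=1$. For other error laws, the uncentered criterion avoids this calibration problem.

### 3.2 Scales whose influence function jumps

Let $U$ be uniform on $[0,1]$ and let $W$ be an independent two-sided Brownian motion. Define

$$\Lambda(z)=z\{b(U)-\bar b\}\quad(z\ge0),\qquad \Lambda(z)=\sigma_\zeta z^2\int K(z^2u)\,dW(u)\quad(z<0).$$

These are the rescaled errors of an oversmoothed and of an undersmoothed fit, respectively. Let $G$ be the continuous centered Gaussian process with

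$$G(0)=0,\qquad E\{G(z)-G(z')\}^2=E|\Lambda(z)-\Lambda(z')|.$$

Its existence follows from Lemma P.4. Finally, put

$$Y(z)=R(z)+J\sqrt{2f(s_0)}\,G(z),\qquad R(z)=z^2\{Av\,I(z<0)+B\,I(z>0)\}.$$

**Theorem 3.2.** *Assume **A.1** to **A.6** and $J\ne0$. Then $Y$ has almost surely a unique minimizer $Z$, which satisfies $P(Z=0)=0$ and $0<P(Z<0)<1$. Jointly,*

$$n^{1/3}\{\widehat h^{\,\nu}-(n\widehat h)^{-1/2}\}\xrightarrow{\mathcal D}Z,\qquad n^{2/3}{\rm ASE}(\widehat h)\xrightarrow{\mathcal D}Z^2\Big\{v\,I(Z<0)+I(Z>0)\int b^2\Big\}.$$

Thus $\widehat h$ is of order $n^{-1/3}$ with limiting probability $P(Z<0)$, and of order $n^{-1/(3\nu)}$ otherwise. The two theorems give the following characterization.

**Corollary 3.1.** *Under **A.1** to **A.6**, the ratio ${\rm ASE}(\widehat h)/\min_{\mathcal H_n}{\rm ASE}$ is bounded in probability if and only if $\rho$ is continuous. Otherwise it has exact order $n^{(2\nu-2)/(6\nu+3)}$ in probability, and $|\log(\widehat h/h_{opt})|\xrightarrow{p}\infty$.*

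The table classifies some usual scales, up to normalizing constants and subject to **A.6**.

| Scale | $\sigma_n^2$ | $J$ |
|---|---|---|
| Median criterion or MAD | $s_n^2$ | $s_0/f(s_0)\neq0$ |
| Huber $\tau$-scale started from the MAD | mean of $\min\{(r_i-\mu_n)^2,c^2s_n^2\}$ | $c^2s_0P(\lvert\epsilon\rvert>cs_0)/f(s_0)$ |
| Trimmed variance (quantile start) | mean of $\min\{(r_i-\mu_n)^2,s_n^2\}-\alpha s_n^2$ | $0$ |
| $M$-scale, or $\tau$-scale of Yohai and Zamar (1988) | (3) with a smooth start | $0$ |

**Remark 3.2.** A smooth second stage does not, in general, remove the jump of the first. Boente and Rodriguez (2008) suggest the Huber $\tau$-scale and the bisquare $a$-scale. When started from the MAD, the former has $J\neq0$ whenever $P(|\epsilon|>cs_0)>0$. The latter has $J\ne0$ unless the asymptotic variance of the bisquare location estimator is stationary in its tuning constant.

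## 4 Smoothing the median criterion

Take $\mu_n\equiv0$, $\sigma_n=s_n$, $\alpha=1/2$ and

$$\chi_0(e)=\min\Big\{1,\max\Big(0,\frac12+\frac{|e|-1}{2w}\Big)\Big\},\qquad w=n^{-\gamma}.$$

On every sample, $s_n$ lies between $(1+w)^{-1}$ and $(1-w)^{-1}$ times the median of the $|r_i|$. It therefore has the breakdown point of the median and, asymptotically, the same maximum bias.

**Theorem 4.1.** *Assume **A.1** to **A.5**, $v>0$ and $b\not\equiv0$. Assume also that $f>0>f'$ at the median of $|\epsilon|$.*

*a) If $0<\gamma<1/(2\nu+1)$, then $\widehat h/h_{opt}\xrightarrow{p}1$ and ${\rm ASE}(\widehat h)/\min_{\mathcal H_n}{\rm ASE}\xrightarrow{p}1$.*

*b) If $1/(2\nu+1)<\gamma\le1/3$, then there is $c>0$ such that*

$$\liminf_n P\Big({\rm ASE}(\widehat h)>n^c\min_{\mathcal H_n}{\rm ASE}\Big)\ge\frac12 .$$

Hence the critical width over which the jump must be spread has the same exponent as the optimal bandwidth.

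## 5 Concluding Remarks

A high breakdown point and $\sqrt n$-consistency do not make a scale estimator suitable for cross-validation. Near the optimal bandwidth, the criterion must resolve differences much smaller than $n^{-1/2}$. Within the family (3), it does so exactly when its influence function is continuous. Since smooth $M$-scales and trimmed variances can have breakdown point $1/2$, the optimal rate can be obtained without lowering the breakdown point of the criterion.

The results are asymptotic, and the loss in Corollary 3.1 grows slowly, like $n^{2/15}$ when $\nu=2$. They cover heavy tails and symmetric contamination of the error law. They do not address clusters of outliers, asymmetric errors or boundary effects.

## P Appendix: Proofs

Write $m=nh$, $\delta=\delta(h)$, $\delta_0=n^{-\nu/(2\nu+1)}$ and $\delta_*=\max(\delta,n^{-1/3})$. Note that $\min(h^\nu,m^{-1/2})\le\delta_0\le\delta$. On $\mathcal H_n$, the quantities $h$, $\delta$ and $n^{-1/2}/\delta$ are bounded by a negative power of $n$.

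We write $X\prec a$ if, for all $c,C>0$, we have $P(|X|>n^ca)=O(n^{-C})$ uniformly in all indices and parameters. We write $X=o_*(a)$ if $X\prec n^{-c}a$ for some $c>0$. Such bounds hold simultaneously over polynomially many parameter values. By discretization, they also hold simultaneously over a bounded finite-dimensional set on which $X$ has a polynomial Lipschitz constant.

Statements about the actual estimators are made on the event where the pilot errors are below a small constant and $\|\widetilde{\boldsymbol\beta}(h)-\boldsymbol\beta\|\le n^{-c_1}\delta$ for all $h$. By **A.5**, its probability tends to one for some $c_1>0$.

The first lemma is a variance-sensitive form of the dyadic argument of Feldman and Vondrák (2019) and Bousquet, Klochkov and Zhivotovskiy (2020).

**Lemma P.1.** *Let $D_i$ be a function of $\{\epsilon_l:0<|l-i|\le m\}$ that changes by at most $C/m$ when one argument changes. Assume $|D_i|\le d$, where $d\ge m^{-1/2}$. Suppose that, for $\theta,\theta'\in[-d,d]$,*

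$$E\xi_i(\epsilon,\theta)=0,\qquad|\xi_i(e,0)|\le\Gamma(e)d,\qquad|\xi_i(e,\theta)-\xi_i(e,\theta')|\le\Gamma(e)|\theta-\theta'|.$$

*Then, with $\Gamma_*^2=E\Gamma^2(\epsilon)+\|\Gamma\|_\infty^2/m$,*

$$n^{-1}\sum_{i=1}^n\xi_i(\epsilon_i,D_i)\prec d\,\Gamma_*n^{-1/2}.$$

PROOF. We may take $m$ to be an integer. We have $e^{x-x^2/2}\le1+x+x^2/2$ for all real $x$. Hence, as in Bercu and Touati (2008), independent centered variables satisfy, for fixed $\lambda,t>0$,

$$\Big|\sum X_i\Big|\le\frac\lambda2\sum(X_i^2+EX_i^2)+\frac t\lambda\quad\text{with probability at least }1-2e^{-t}. \tag{P.1}$$

Split $\{1,\dots,n\}$ into consecutive blocks of length $m$, the last possibly shorter, and fix a block. Let $L=\lceil\log_2m\rceil$. Take nested partitions $\mathcal P_0,\dots,\mathcal P_L$ of the block, from singletons to the whole block, where $\mathcal P_l$ has $N_l\le2m2^{-l}$ classes of size at most $2^l$.

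Let $D_i^l$ be obtained from $D_i$ by integrating out the variables in the class of $\mathcal P_l$ that contains $i$. Then $D_i^0=D_i$, and McDiarmid's inequality gives $D_i^l-D_i^{l+1}\prec a_l:=2^{l/2}/m$ for $l<L$. Put $a_L=d$ and

$$X_i^l=\xi_i(\epsilon_i,D_i^l)-\xi_i(\epsilon_i,D_i^{l+1})\quad(l<L),\qquad X_i^L=\xi_i(\epsilon_i,D_i^L).$$

Given the variables outside a class of $\mathcal P_l$, the $X_i^l$ in that class are independent and centered. By Bernstein's inequality, the sum of $\Gamma^2(\epsilon_i)$ over the block is $\prec m\Gamma_*^2$. So the $(X_i^l)^2$ and their conditional means add up, over the block, to a quantity $\prec a_l^2m\Gamma_*^2$.

Apply (P.1) in each class, with $t=\log^2n$ and $\lambda=(N_l/m)^{1/2}/(a_l\Gamma_*)$. Adding over the classes gives

$$\sum_iX_i^l\prec a_l(N_lm)^{1/2}\Gamma_*\le2d\sqrt m\,\Gamma_* .$$

Summing over $l$, each block sum is $\prec d\sqrt m\,\Gamma_*$. It is also centered and bounded by $2m^{3/2}d\Gamma_*$, so each of its $L^q$ norms is $O(n^cd\sqrt m\,\Gamma_*)$ for every $c>0$. Blocks whose indices are congruent modulo 3 give independent sums. The Marcinkiewicz–Zygmund and Markov inequalities conclude the proof. □

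**Lemma P.2.** *Outside an event of probability $O(n^{-C})$ for every $C$, the error $\widehat\phi_j^{(-i)}(t_i,h)-\phi_j(t_i)$ coincides with a function $\Delta_{ij}$ of $\{(\epsilon_l,\boldsymbol\eta_l):0<|l-i|\le m\}$ with the following properties.*

*a) Changing one argument changes $\Delta_{ij}$ by $O(1/m)$.*

*b) We have*

$$\Delta_{ij}=h^\nu b_j(t_i)+\frac1m\sum_{l\ne i}K\Big(\frac{l-i}m\Big)\frac{\Psi_j(\eta_{lj})}{\lambda_j'(0)}+o_*(\delta).$$

*The same expansion holds for $\widehat\phi_j(t_i,h)-\phi_j(t_i)$.*

*c) Let $(\epsilon_l,\epsilon_l')$ be i.i.d. exchangeable pairs, independent of the $\boldsymbol\eta_l$, with $|\epsilon_l-\epsilon_l'|\le2\omega$ and $P(\epsilon_l\ne\epsilon_l')=O(\omega)$, where $\omega\ge1/n$. Replacing every $\epsilon_l$ by $\epsilon_l'$ changes $\Delta_{ij}$ by a quantity $\prec\omega^{3/2}m^{-1/2}+\omega/m$.*

PROOF. Drop the index $j$ and let

$$S(\theta)=\frac1m\sum_{l\ne i}K\Big(\frac{l-i}m\Big)\Psi\big(x_l-\phi(t_i)-\theta\big).$$

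The weighted empirical distribution function of the $x_l$ differs from its mean by $\prec m^{-1/2}$ in supremum norm, by symmetrization and Hoeffding's inequality. Integrating against $d\Psi'$ gives

$$S'(\theta)+\lambda'(-\theta)\prec h+m^{-1/2},$$

uniformly over almost all $\theta$ near zero. A Riemann sum approximation and Taylor's formula give $ES(0)=\lambda'(0)h^\nu b_j(t_i)+O(h^{\nu+1}+1/m)$. By Hoeffding's inequality,

$$S(0)-ES(0)-\frac1m\sum_{l\ne i}K\Big(\frac{l-i}m\Big)\Psi(\eta_l)\prec hm^{-1/2}.$$

For a small fixed $\theta_0$, consider the set of samples on which $S'\le-\lambda'(0)/2$ almost everywhere in $[-\theta_0,\theta_0]$ and $|S(0)|\le\lambda'(0)\theta_0/8$. Its complement has probability $O(n^{-C})$. On this set, $S$ has a unique root in $[-\theta_0,\theta_0]$. The root has modulus at most $\theta_0/4$, so it is the one chosen by the pilot.

Two samples in this set that differ in $r$ places have functions $S$ differing by $O(r/m)$, and hence roots differing by $O(r/m)$. Let $\Delta_{ij}$ be McShane's Lipschitz extension of the root to all samples, for the Hamming distance. This proves a).

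The root equals $S(0)/\lambda'(0)$ up to an error $\prec(h+\delta)\delta$, which proves b). Restoring the term $l=i$ changes $S$ and $S'$ only by $O(1/m)$.

For c), the change in $S(\theta)$ is a sum of independent centered terms of size $O(\omega/m)$, each nonzero with probability $O(\omega)$. Apply Bernstein's inequality on a fine grid of values of $\theta$, and use the bound on $S'$. □

**Expansion of the residuals.** For $\|\mathbf u\|\le n^{-c_1}\delta$ and $a=O(\delta)$, define

$$D_i=\Delta_{i0}-\sum_{j=1}^p(\beta_j+u_j)\Delta_{ij}+\boldsymbol\eta_i^{\rm T}\mathbf u+a,\qquad V_i(h)=\frac1m\sum_{l\ne i}K\Big(\frac{l-i}m\Big)\zeta_l .$$

Then $r_i-a=\epsilon_i-D_i$ when $\mathbf u=\widetilde{\boldsymbol\beta}-\boldsymbol\beta$. By Lemma P.2,

$$D_i=h^\nu b(t_i)+a+V_i+o_*(\delta)\prec\delta. \tag{P.2}$$

Lemma P.1 will be applied conditionally on the $\boldsymbol\eta_l$, after truncating $D_i$ at $d=n^c\delta$ with $c$ arbitrarily small.

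The $V_i$ are centered and $2m$-dependent. Their $L^q$ norms are $O(\delta)$, and $EV_i^2=(v/m)\{1+O(1/m)\}$. Splitting into about $1/h$ blocks as before, we obtain $n^{-1}\sum D_i=h^\nu\int b+a+o_*(\delta)$ and

$$\frac1n\sum D_i^2=\frac vm+\int(h^\nu b+a)^2+o_*(\delta^2),\qquad {\rm ASE}(h)=\frac vm+h^{2\nu}\int b^2+o_*(\delta^2). \tag{P.3}$$

To locate the median, bound $I(e\le0)$ above and below by linear ramps of width $\ell=\delta^{1/2}n^{-1/4}$. Replacing the indicator by a ramp changes expectations by $O(\ell)$. Lemma P.1 with $\Gamma=2/\ell$ bounds the fluctuation caused by the shifts $D_i$ by $\delta/(\ell\sqrt n)=\ell$. The fluctuation without shifts is $\prec n^{-1/2}$. Hence, simultaneously in $\mathbf u$ and $a$,

$$\frac1n\sum I(\epsilon_i\le D_i)=\frac12+f(0)\Big(a+h^\nu\int b\Big)+o_*(\delta).$$

It follows that, for both choices of location,

$$\mu_n=-h^\nu\bar b+o_*(\delta). \tag{P.4}$$

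Fix a sufficiently small $c_0>0$, and let $\mathcal N_h$ be the set of $(\mathbf u,a,s)$ for which $\|\mathbf u\|$, $|a+h^\nu\bar b|$ and $|s-s_0|$ are at most $n^{-c_0}\delta$. The bounds (P.2) and (P.3) remain valid on this set. Define

$$Q_l(s)=\frac1n\sum\chi_l\Big(\frac{\epsilon_i-D_i}s\Big),\qquad Q_l^0=\frac1n\sum\chi_l\Big(\frac{\epsilon_i}{s_0}\Big),\qquad R^\circ(h)=\frac vm+h^{2\nu}\int(b-\bar b)^2 .$$

The function $q_l(s,\theta)=E\chi_l((\epsilon-\theta)/s)$ is even in $\theta$ and has bounded derivatives up to order three near $(s_0,0)$. With $A_l=\frac12\partial_\theta^2q_l(s_0,0)$, (P.3) gives, on $\mathcal N_h$,

$$\frac1n\sum q_l(s,D_i)=q_l(s_0)+q_l'(s_0)(s-s_0)+A_lR^\circ(h)+o_*(\delta^2). \tag{P.5}$$

Finally, let $\iota=n^{1/3}\delta_0$, which lies in $[n^{-1/6},n^{-1/15}]$. Let $z(h)$ be the point of $\iota\mathbb Z$ nearest to $n^{1/3}(h^\nu-m^{-1/2})$.

**Lemma P.3.** *The following expansions hold simultaneously over $h\in\mathcal H_n$ and $\mathcal N_h$.*

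*a) If $\chi_l$ is Lipschitz, then*

$$Q_l(s)=Q_l^0+q_l'(s_0)(s-s_0)+A_lR^\circ(h)+o_*(\delta^2).$$

*b) For a quantile start,*

$$Q_0(s)=Q_0^0+q_0'(s_0)(s-s_0)+A_0R^\circ(h)+N(h)+o_*(\delta_*^2).$$

*Here $N(h)=n^{-2/3}G_n(z(h))\,I(\delta\le n^{-0.3})$, with $G_n$ defined in (P.7). Moreover, $N(h)\prec n^{-1/2}$.*

PROOF. For a), apply Lemma P.1, with constant $\Gamma$, to the centered version of $\chi_l((e-\theta)/s)-\chi_l(e/s_0)$, and use (P.5).

For b), it suffices to treat a polynomial grid of parameters. Indeed, $Q_0$ is monotone in $s$, and a uniformly small change in the $D_i$ can be absorbed by a shift of $s$ of the same size.

*Step 1: Resampling near the jumps.* Let $\omega=n^{-1/4}$ if $\delta\le n^{-0.3}$, and $\omega=\delta^{3/4}$ otherwise. In both cases, $n^{-1/4}\le\omega\le\delta_*^{3/4}$ and $\delta=o_*(\omega)$. Put

$$I_\pm=[\pm s_0-\omega,\pm s_0+\omega],\qquad \pi_\omega=P(\epsilon\in I_+)\sim2\omega f(s_0).$$

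Note that $f(s_0)=-q_0'(s_0)/2>0$.

If $\epsilon_i$ lies in $I_+$ or $I_-$, draw $\epsilon_i'$ afresh from the error law conditioned on the same interval. Otherwise set $\epsilon_i'=\epsilon_i$. Let $\mathcal G$ be the $\sigma$-field generated by all the $\epsilon_i'$ and $\boldsymbol\eta_i$. The pairs $(\epsilon_i,\epsilon_i')$ are exchangeable. Given $\mathcal G$, the $\epsilon_i$ are independent. They have the conditioned law when $\epsilon_i'\in I_\pm$, and are constant otherwise.

Let $D_i'$ and $V_i'$ be computed from the $\epsilon_l'$, so that they are $\mathcal G$-measurable. By Lemma P.2 c),

$$D_i-D_i'\prec\delta_*^{9/8}\delta+\omega\delta^2=o_*(\delta_*^2).$$

Absorbing this difference into $s$, and slightly enlarging $\mathcal N_h$, we may replace $D_i$ by $D_i'$. It remains to expand $n^{-1}\sum T_i(D_i',s)$, where

$$T_i(\theta,s)=I(|\epsilon_i-\theta|>s)-I(|\epsilon_i|>s_0).$$

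*Step 2: The conditional mean.* Let $F$ be the distribution function of $\epsilon$. If $|\theta|+|s-s_0|\le\omega$, then $E\{T_i(\theta,s)\mid\mathcal G\}=H(\epsilon_i',\theta)$, where

$$H(e,\theta)=\frac{I(e\in I_+)}{\pi_\omega}\{F(s_0)-F(s+\theta)\}+\frac{I(e\in I_-)}{\pi_\omega}\{F(\theta-s)-F(-s_0)\}.$$

We have $EH(\epsilon,\theta)=q_0(s,\theta)-q_0(s_0)$. The centered version of $H$ satisfies Lemma P.1 with

$$\Gamma(e)=C\{1+\omega^{-1}I(e\in I_+\cup I_-)\},\qquad\Gamma_*=O(\omega^{-1/2}).$$

The resulting error is $\prec\delta(n\omega)^{-1/2}\le\delta n^{-3/8}=o_*(\delta_*^2)$. By (P.5),

$$\frac1n\sum H(\epsilon_i',D_i')=q_0'(s_0)(s-s_0)+A_0R^\circ(h)+o_*(\delta_*^2).$$

*Step 3: The conditional fluctuation.* Write $\overline T_i=T_i-E(T_i\mid\mathcal G)$. The number of indices with $\epsilon_i'\in I_+\cup I_-$ is $\prec n\omega$, and the corresponding conditional densities are $O(1/\omega)$. Consider $\mathcal G$-measurable arguments such that $|\theta_i-\widetilde\theta_i|+|s-\widetilde s|\prec\ell$. Bernstein's inequality, applied conditionally, gives

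$$\frac1n\sum\{\overline T_i(\theta_i,s)-\overline T_i(\widetilde\theta_i,\widetilde s)\}\prec(\ell/n)^{1/2}+1/n. \tag{P.6}$$

If $\delta>n^{-0.3}$, compare with $\overline T_i(0,s_0)=0$. The bound is $(\delta/n)^{1/2}=o_*(\delta^2)$, as required.

If $\delta\le n^{-0.3}$, the same resampled errors serve for all $h$. Define

$$\Lambda_i(z)=z\{b(t_i)-\bar b\}\quad(z\ge0),\qquad\Lambda_i(z)=n^{1/3}V_i'(n^{-1/3}z^{-2})\quad(z\le-\iota).$$

For $z\in\iota\mathbb Z$ with $|z|\le2n^{1/30}$, put

$$G_n(z)=n^{-1/3}\sum_{i=1}^n\overline T_i\big(n^{-1/3}\Lambda_i(z),s_0\big). \tag{P.7}$$

Interpolate $G_n$ linearly, and extend it by constants beyond this range.

For $-2n^{1/30}\le z\le-\iota$, $\Lambda_i(z)$ is a weighted sum of bounded, centered, independent variables. Its weight vector has Euclidean norm $O(|z|)$. Since $K$ is Lipschitz, the derivative of this vector in $z$ has norm $O(1)$. Using $\min(h^\nu,m^{-1/2})\le\delta_0$, we get

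$$h^\nu\{b(t_i)-\bar b\}+V_i'(h)-n^{-1/3}\Lambda_i(z(h))\prec\delta_0 .$$

Thus $D_i'-n^{-1/3}\Lambda_i(z(h))=o_*(\delta_*)$. Since $(\delta_*/n)^{1/2}\le\delta_*^2$, (P.6) gives

$$n^{-1}\sum\overline T_i(D_i',s)=N(h)+o_*(\delta_*^2).$$

It also gives $N(h)\prec n^{-1/2}$. □

**Lemma P.4.** *$G_n$ converges weakly to $\sqrt{2f(s_0)}\,G$, for the topology of uniform convergence on compact sets. Moreover, $E\sup_{|z|\le M}G_n^4(z)\le CM^2$ for $M\ge1$.*

PROOF. For grid points $z,z'$, let

$$w_i=\pi_\omega^{-1}I(\epsilon_i'\in I_+\cup I_-)\,|\Lambda_i(z)-\Lambda_i(z')|,\qquad\overline w=n^{-1}\sum w_i .$$

The conditional variance of $G_n(z)-G_n(z')$ given $\mathcal G$ is at most $C\overline w$.

By the bounds on the weights, the second moment of $\Lambda_i(z)-\Lambda_i(z')$ is $O(|z-z'|^2)$. This remains true conditionally on any two observations, because the summands are bounded. Therefore

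$$Ew_iw_j\le C|z-z'|^2\quad(i\neq j),\qquad Ew_i^2\le C|z-z'|^2/\omega,$$

and so $E\overline w^2\le C|z-z'|^2$. The fourth moment formula for independent sums now yields

$$E\{G_n(z)-G_n(z')\}^4\le C\{|z-z'|^2+n^{-2/3}|z-z'|\}\le C'|z-z'|^2,$$

because the mesh $\iota$ exceeds $n^{-2/3}$. The last bound extends to the linear interpolation. Kolmogorov's criterion gives tightness and the maximal inequality.

Now let $z,z'$ be convergent sequences of grid points. Since $n^{-1/3}\max_i|\Lambda_i|=o_p(\omega)$ at these points, the conditional variance equals $f(s_0)\overline w\{1+o_p(1)\}$.

The variable $\Lambda_i$ is independent of $\epsilon_i'$. The central limit theorem for its weighted sum, together with uniform integrability, gives $E\overline w\to2E|\Lambda(z)-\Lambda(z')|$. The $w_i$ have range of dependence $o(n)$, and $n\omega\to\infty$, so the moment bounds above imply ${\rm Var}(\overline w)\to0$.

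Polarization gives the limits of all conditional covariances. The summands in (P.7) are conditionally independent and $O(n^{-1/3})$, so Lindeberg's theorem gives convergence of the finite-dimensional distributions. □

PROOF OF THEOREM 3.1. We first derive an expansion that is valid for every $J$.

Evaluate Lemma P.3 at $\mathbf u=\widetilde{\boldsymbol\beta}-\boldsymbol\beta$ and $a=\mu_n$, as permitted by (P.4). We have $Q_l^0-q_l(s_0)\prec n^{-1/2}$. For small $c_0$, the linear term therefore determines the sign of $Q_0(s)-\alpha$ at $s=s_0\pm n^{-c_0}\delta$. Monotonicity places $s_n$ between these two points and gives

$$s_n-s_0=-\frac{Q_0^0-\alpha+A_0R^\circ(h)+N(h)}{q_0'(s_0)}+o_*(\delta_*^2).$$

For a smooth start, $N$ is absent and the remainder is $o_*(\delta^2)$.

By Lemma P.3 a) and Taylor's formula,

$$\sigma_n^2=\Theta(s_0)+\Theta'(s_0)(s_n-s_0)+\sum_{l=1}^k(\nabla\Phi)_l\{Q_l^0-q_l(s_0)+A_lR^\circ(h)\}+o_*(\delta^2).$$

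Note that $A=J_0A_0+\sum_l(\nabla\Phi)_lA_l$. Also, a quantile start with $J=0$ has $\Theta'(s_0)=0$. Adding $\mu_n^2$ and using (P.4), we obtain, uniformly on $\mathcal H_n$,

$$\Upsilon(h)=C_n+\frac{Av}{nh}+Bh^{2\nu}+JN(h)+o_*(\delta^2+|J|n^{-2/3}), \tag{P.8}$$

where $C_n=\Theta(s_0)+n^{-1}\sum\rho(\epsilon_i)$ does not depend on $h$.

If $J=0$, then $\Upsilon-C_n$ is uniformly equivalent to $Av/(nh)+Bh^{2\nu}$. This function is minimized at $\vartheta h_{opt}$. The theorem follows from **A.4**, (P.3) and the identity $A\int b^2-B=(A-1)\bar b^2$. □

PROOF OF THEOREM 3.2. The maximal inequality of Lemma P.4 passes to the limit. Applying it on dyadic intervals shows that $G(z)/z^2\to0$ almost surely as $|z|\to\infty$. Hence $Y$ attains its minimum.

Lemma 2.6 of Kim and Pollard (1990) states that a continuous Gaussian process on a $\sigma$-compact metric space, whose increments between distinct points have nonzero variance, almost surely attains its supremum at no more than one point. By **A.6**, it applies to $-Y$. Thus $Z$ is unique.

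On $[0,\infty)$, $G$ is a nonzero multiple of Brownian motion. So $Y$ takes negative values almost surely, while $Y(0)=0$. This proves $P(Z=0)=0$.

Next, fix $z_0\ne0$ and let $z$ have the opposite sign. The variables $\Lambda(z)$ and $\Lambda(z_0)$ are independent, and one of them is symmetric. Therefore

$${\rm Cov}(G(z),G(z_0))=E\big[\min(|\Lambda(z)|,|\Lambda(z_0)|)\,I(\Lambda(z)\Lambda(z_0)>0)\big]\le\tfrac12{\rm Var}\,G(z_0).$$

Let $\Xi=J\sqrt{2f(s_0)}\,G(z_0)$. Gaussian regression gives $Y=Y^\perp+c(\cdot)\,\Xi$, where $Y^\perp$ is independent of $\Xi$, $c(z_0)=1$, and $0\le c\le1/2$ on the opposite half-line. On that half-line, $Y^\perp$ is bounded below. Given $Y^\perp$, every sufficiently negative value of $\Xi$ therefore forces $Z$ to have the sign of $z_0$. Both signs thus have positive probability.

We turn to the convergence. By (P.8), $n^{2/3}(\Upsilon-C_n)$ tends to infinity uniformly on $\{\delta>n^{-0.3}\}$. On the rest of the grid,

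$$n^{2/3}\{\Upsilon(h)-C_n\}=R(z(h))+JG_n(z(h))+o_p(1)\{1+z(h)^2\}$$

uniformly. For each $c>0$, Lemma P.4 gives

$$P\Big(\sup_{|z|\le2^{j+1}}|G_n(z)|>c4^j\Big)=O(4^{-3j}).$$

Summing over large $j$, and comparing with a bandwidth for which $z(h)\to0$, shows that $z(\widehat h)=O_p(1)$.

By **A.4**, the points $z(h)$ become dense in every compact set. Lemma P.4 and the uniqueness of $Z$ then give $z(\widehat h)\xrightarrow{\mathcal D}Z$. Finally, (P.3) shows that

$$n^{2/3}{\rm ASE}(\widehat h)=z(\widehat h)^2\Big\{v\,I(z(\widehat h)<0)+I(z(\widehat h)>0)\int b^2\Big\}+o_p(1),$$

which completes the proof. □

PROOF OF THEOREM 4.1. Here $\chi_0$ is the average of $I(|e|>1+t)$ over $|t|\le w$. Hence (P.5) holds uniformly in $w$. Also, $s_0$ tends to the median of $|\epsilon|$, and $-q_0'(s_0)$, $A_0$ and $J_0$ tend to positive limits.

Let $\widetilde N$ be the average over $i$ of the centered version of $\chi_0((e-\theta)/s)-\chi_0(e/s_0)$, evaluated at $(e,\theta)=(\epsilon_i,D_i)$. Lemma P.1 applies with

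$$\Gamma(e)=C+Cw^{-1}I\big(\,\big||e|-s_0\big|\le C(w+d)\big).$$

It gives, uniformly on $\mathcal N_h$,

$$\widetilde N\prec\frac{\delta\,(w+\delta)^{1/2}}{w\sqrt n}. \tag{P.9}$$

Since $w\ge n^{-1/3}$, this is $o_*(\delta)$. The argument leading to (P.8) therefore gives

$$\Upsilon(h)=C_n+J_0\{A_0R^\circ(h)+\widetilde N\}+o_*(\delta^2),$$

with $\widetilde N$ evaluated at the estimated parameters.

a) By (P.9),

$$\widetilde N/\delta^2\prec(nw\delta_0^2)^{-1/2}+(nw^2\delta_0)^{-1/2}.$$

Both terms are negative powers of $n$ when $\gamma<1/(2\nu+1)$. Conclude as in Theorem 3.1.

b) Now $\delta_0$ is smaller than both $w$ and $(nw)^{-1/2}$ by a power of $n$. Choose $c>0$ so small that $\delta_1=n^{2c}\delta_0$ satisfies

$$\delta_1\le n^{-c}\min\{n^{-1/3},(nw)^{-1/2}\}.$$

Take $h_1\in\mathcal H_n$ with $h_1^\nu\sim\delta_1$, and put $e_1=\delta_1(nw)^{-1/2}$. Then $\delta_1^2=o_*(e_1)$. By (P.9), $\Upsilon(h)-C_n=o_*(e_1)$ uniformly on $\{\delta(h)\le n^c\delta_0\}$.

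At $h_1$, we have $D_i-h_1^\nu b(t_i)=o_*(\delta_1)$. Apply Lemma P.1 to these differences, with $\xi_i$ the centered version of

$$\chi_0\big((e-h_1^\nu b(t_i)-\theta)/s\big)-\chi_0\big((e-h_1^\nu b(t_i))/s_0\big).$$

This shows that, up to $o_*(e_1)$, $\widetilde N$ is the centered average of the independent variables

$$\chi_0\big((\epsilon_i-h_1^\nu b(t_i))/s_0\big)-\chi_0(\epsilon_i/s_0).$$

These variables are $O(\delta_1/w)$, and their average has variance of exact order $e_1^2$. As $nw\to\infty$, Lindeberg's theorem applies.

Consequently, with probability tending to $1/2$, $\Upsilon(h_1)$ is smaller than every value of $\Upsilon$ on $\{\delta(h)\le n^c\delta_0\}$. On that event $\delta(\widehat h)>n^c\delta_0$, and (P.3) gives the result. □
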